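# Active Learning under Unequal Noise Levels: the Worst-Case Excess Error of the Trigonometric Model Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In *active learning*, the input points are chosen so that a function learned from noisy output values has a small generalization error. Ogawa and Sugiyama [11] determined the best unbiased learning operator for an arbitrary noise covariance, and solved the design problem for white noise. They proved a lower bound common to all models with a given dimension and a given constant diagonal of the kernel, and showed that the trigonometric polynomial model attains it. We ask how much of this remains true when the measurements are uncorrelated but have different variances.

Earlier work approaches this question from two sides. If the sampling functionals may be arbitrary vectors of a fixed length, the minimum error is known from the theory of frames with prescribed norms [13, 2, 10]. We call it the *frame bound*. If they must be point evaluations, the question is related to positive quadrature [12] with prescribed weights. Exact formulas exist when the weights are sufficiently small, both for equal weights [8, 6] and for unequal ones [3]. Irregular sampling theory [7] gives constant-factor estimates, which degenerate at the critical spacing. These results do not cover a measurement that carries a fraction $1/N$ or more of the total precision, where $N$ is the dimension of the model.

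We measure the excess over the frame bound in units of the error that the optimal frame incurs in one of its least accurate directions. For every diagonal noise covariance, we construct sample points whose excess is $O(\log N)$. We then prove that this order cannot be improved. The lower bound applies when a fixed fraction of the directions is taken by clearly more precise measurements, while the other measurements are not too weak and no group of them nearly fills one direction. Two noise levels already produce this situation.

## 2 Formulation of the problem

Let $H$ be the space of trigonometric polynomials of order $N_1\ge1$ on $[-\pi,\pi]$ with the mean square norm, and put $N=2N_1+1$. We observe
$$y_m=f(x_m)+\epsilon_m\quad:1\le m\le M,$$
where $f\in H$ and $M\ge N$. Sample points may coincide. The noise covariance is
$$Q=\mathrm{diag}(\sigma_1^2,\dots,\sigma_M^2),\qquad 0<\sigma_1\le\dots\le\sigma_M,$$
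and it does not depend on the points. Put $w_m=\sigma_m^{-2}$, and let $Af=(f(x_m))_m$. By [11, Theorem 10], the least generalization error among linear learning operators $X$ with $XA=I$ is
$$J_0=\mathrm{tr}\big((A^*Q^{-1}A)^{-1}\big).$$
We set $J_0=\infty$ if $A$ is not injective. Let $J_{\min}$ be the infimum of $J_0$ over all sample points.

**Definition 1 (Level)** *Let $k$ be the least integer in $\{0,\dots,N-1\}$ such that $(N-k)w_{k+1}\le\sum_{m>k}w_m$. Put*
$$r=N-k,\qquad \lambda=\frac1r\sum_{m>k}w_m,\qquad u_m=\frac{w_m}{\lambda}.$$
*We call $\lambda$ the* level *and $u_m$ the* weights.

Thus $u_m>1$ for $m\le k$, $u_m\le1$ for $m>k$, and $\sum_{m>k}u_m=r$.

**Definition 2 (Excess)** *The* frame bound *$J_*$ and the* excess *$E$ are*
$$J_*=\frac1{N\lambda}\Big(r+\sum_{m\le k}\frac1{u_m}\Big),\qquad E=N\lambda\,(J_{\min}-J_*).$$

For $Q=\sigma^2I$ we have $J_*=\sigma^2N/M$, and Theorems 12 and 19 of [11] say that $E=0$.

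From now on we rescale the variable to $\mathbb T=\mathbb R/N\mathbb Z$ and use the norm $\|f\|^2=\int_0^N|f|^2dx$. Then $H$ is spanned by $e^{2\pi ilx/N}$ for $|l|\le N_1$. Its reproducing kernels are the unit vectors $v_x=D(\cdot-x)$, where
$$D(x)=\frac{\sin\pi x}{N\sin(\pi x/N)},\qquad |D(x)|\le\min\Big\{1,\frac1{2|x|}\Big\}\quad:|x|\le\frac N2. \tag{1}$$
Also $D\ge2/\pi$ on $[-\frac12,\frac12]$. The projections $P_x=v_x\otimes\overline{v_x}$ satisfy $\int_{\mathbb T}P_x\,dx=I$. In these terms,
$$N\lambda J_0=\mathrm{tr}(S^{-1}),\qquad S=\sum_{m}u_mP_{x_m}. \tag{2}$$

The letter $C$ denotes absolute constants, and $\|\cdot\|_1$ is the trace norm. The standard facts (A1)–(A5) are stated in the Appendix.

## 3 The frame bound

The inequality $J_0\ge J_*$ is known, and it is sharp if the $v_{x_m}$ may be replaced by arbitrary unit vectors [2, 10]. We need it with a remainder. Put
$$T=\sum_{m>k}u_mP_{x_m},\qquad \varphi(t)=t\Big(\frac{t-1}{t+1}\Big)^2 .$$
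For $t>0$ we have $|\varphi'(t)|\le2$ and $\varphi(t)\le(t-1)^2/t$.

**Lemma 3** *If $S$ is non-singular, then*
$$\mathrm{tr}(S^{-1})\ge r+\sum_{m\le k}\frac1{u_m}+\frac{1-u_k^{-2}}2\,\mathrm{tr}\,\varphi(T),$$
*where $u_k^{-2}$ is read as $0$ if $k=0$.*

**Proof.** Choose orthonormal $e_1,\dots,e_k$ with $v_{x_m}\in\mathrm{span}(e_1,\dots,e_m)$ for $m\le k$. Let $P$ be the projection onto their orthogonal complement. Complete the basis by eigenvectors of $PTP$ in the range of $P$. With $s_i=\langle Se_i,e_i\rangle$, we have $\mathrm{tr}(S^{-1})\ge\sum_i1/s_i$.

Put $a=\mathrm{tr}((I-P)T)$. The sums $\sum_{i\le j}(s_i-u_i)$ are nonnegative for $j\le k$, and the last of them equals $a$. Since $u_i^{-2}$ is nondecreasing, summation by parts gives
$$\sum_{i\le k}\frac1{s_i}\ge\sum_{i\le k}\Big(\frac1{u_i}-\frac{s_i-u_i}{u_i^2}\Big)\ge\sum_{i\le k}\frac1{u_i}-a\,u_k^{-2}.$$
Since $\sum_{i>k}s_i=r-a$,
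$$\sum_{i>k}\frac1{s_i}=r+a+\sum_{i>k}\frac{(s_i-1)^2}{s_i}.$$
The $s_i$ with $i>k$ are the nonzero eigenvalues of $T^{1/2}PT^{1/2}$. The difference $T-T^{1/2}PT^{1/2}$ is positive semidefinite and has trace $a$. By (A1),
$$\mathrm{tr}\,\varphi(T)\le2a+\sum_{i>k}\frac{(s_i-1)^2}{s_i}.$$
The three displays prove the lemma. (Q.E.D.)

In particular, $E\ge0$. Since $r\le N\lambda J_*\le N$, we have
$$1+\frac EN\le\frac{J_{\min}}{J_*}\le1+\frac Er. \tag{3}$$

## 4 Nearly optimal design of sample points

**Theorem 4 (Upper bound)** *For every positive definite diagonal $Q$ and every $M\ge N$,*
$$E\le C\min\{r,\log N\}.$$
*If moreover $u_1\le\theta<1$, then $E\le C\log\frac2{1-\theta}$.*

The construction sorts the measurements and gives each one an arc whose length is close to its weight. Two lemmas are needed. The first treats slowly varying lengths by a variant of the Abel–Plana summation formula. A sequence $d_1,\dots,d_n$ will be identified with its $n$-periodic piecewise linear interpolant $d(s)$.

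**Lemma 5 (Slowly varying spacing)** *Let $0<d_m\le\frac34$, $\sum_md_m=n-N$, and $|d'|\le\delta d^2$. Put*
$$\ell=1-d,\qquad x(s)=\int_0^s\ell,\qquad S_0=\sum_{m=1}^n\ell(m)P_{x(m)}.$$
*Then, with an absolute constant $C_0\ge1$,*
$$\|S_0-I\|\le C_0\delta,\qquad \|S_0-I\|_1\le C_0\int_0^n\frac{|d'|}{d}\,ds. \tag{4}$$

**Proof.** For $f\in H$, put $h(z)=f(z)\overline{f(\bar z)}$. This is a combination of the functions $e^{2\pi i\xi z}$ with $\xi\in\mathbb Z/N$ and $|\xi|<1$. Since $x(s+n)=x(s)+N$, the function $h(x(s))\ell(s)$ is real, Lipschitz and $n$-periodic. Summing its Fourier series over $s=1,\dots,n$ gives
$$\langle(S_0-I)f,f\rangle=2\,\mathrm{Re}\sum_{j\ge1}\int_0^nh(x(s))\,\ell(s)\,e^{2\pi ijs}ds.$$
For $j\ge1$ we have $j+\xi\ell>0$, and integration by parts gives
$$\int_0^ne^{2\pi i(\xi x(s)+js)}\ell\,ds=-\frac1{2\pi i}\int_0^ne^{2\pi i(\xi x(s)+js)}\frac{j\,\ell'}{(j+\xi\ell)^2}\,ds .$$
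Insert $(j+\xi\ell)^{-2}=4\pi^2\int_0^\infty te^{-2\pi(j+\xi\ell)t}dt$, and write $z=x(s)+it\ell(s)$ and $\zeta=e^{2\pi i(s+it)}$. Summing over $j$, we obtain
$$\langle(S_0-I)f,f\rangle=2\,\mathrm{Re}\int_0^n\!\!\int_0^\infty2\pi i\,t\,\ell'(s)\,h(z)\frac{\zeta}{(1-\zeta)^2}\,dt\,ds. \tag{5}$$
To justify this summation, multiply the $j$-th term by $\varrho^j$ and let $\varrho\uparrow1$. Dominated convergence applies, because $|1-\varrho\zeta|\ge|1-\zeta|/2$, the function $t/|1-\zeta|^2$ is locally integrable, and $h(z)\zeta$ decays exponentially in $t$.

Put $F_1(z)=e^{i\pi z}f(z)$ and $F_2(z)=e^{i\pi z}\overline{f(\bar z)}$. Their frequencies are $(l+\frac12)/N$ for $0\le l<N$. Since $|h(z)\zeta|=e^{-2\pi td(s)}|F_1(z)F_2(z)|$, Eq.(5) gives
$$|\langle(S_0-I)f,f\rangle|\le2\pi\iint W\,\big(|F_1(z)|^2+|F_2(z)|^2\big)\,dt\,ds, \tag{6}$$
where
$$W(s,t)=\frac{|d'(s)|\,t\,e^{-2\pi td(s)}}{|1-\zeta|^2}.$$
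For $t\ge1$ we have $|1-\zeta|\ge\frac12$. For $t\le1$ we have $|1-\zeta|\ge(t+\mathrm{dist}(s,\mathbb Z))/C$. As $d'$ is constant on $(m,m+1)$, it follows that
$$\int_m^{m+1}\!\!\int_0^\infty W\,dt\,ds\le C\delta,\qquad \int_m^{m+1}\!\!\int_0^\infty W\min\{1,t^{-1}\}\,dt\,ds\le C\int_m^{m+1}\frac{|d'|}d\,ds. \tag{7}$$

The intervals $I_m=[x(m),x(m+1)]$ tile $\mathbb T$ and have lengths in $[\frac14,1]$. By (A2), followed by (A3) for $F_i$ and $F_i'$,
$$\sum_m\ \sup_{x\in I_m,\ y\ge0}|F_i(x+\mathrm iy)|^2\le C\|f\|^2 .$$
Together with Eq.(6) and the first part of Eq.(7), this proves the operator norm bound.

Now let $f$ run through an orthonormal eigenbasis of $S_0-I$. At height $y=t\ell(s)\ge t/4$, the sum of $|F_1(z)|^2$ over this basis is
$$\frac1N\sum_{l=0}^{N-1}e^{-4\pi y(l+1/2)/N}\le\min\Big\{1,\frac1{4\pi y}\Big\}\le\min\{1,t^{-1}\}.$$
The same holds for $F_2$. Summing Eq.(6) and using the second part of Eq.(7) proves the trace norm bound. (Q.E.D.)

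The second lemma shows that a sorted sequence can be made slowly varying at a logarithmic cost.

**Lemma 6 (Smoothing)** *Let $\gamma,\Lambda\ge1$ and $B=1+2\gamma\log(8\Lambda)$. Suppose that $N+B<n\le4N$ and*
$$0\le c_1\le\dots\le c_n\le\tfrac34,\qquad 0\le\sum_mc_m-(n-N)\le\tfrac14 .$$
*Suppose also that $\Lambda=N$ or $c_1\ge1/(2\Lambda)$. Then there are $d_m\in(0,\frac34]$ with $\sum_md_m=n-N$ and*
$$\sum_m|d_m-c_m|\le2B,\qquad |d'|\le\frac4\gamma d^2,\qquad\int_0^n\frac{|d'|}d\,ds\le2\log(8\Lambda).$$

**Proof.** Using the cyclic distance on $\mathbb Z/n\mathbb Z$ and the convention $1/0=\infty$, define
$$b_m=\min_l\Big(\frac1{c_l}+\frac{\mathrm{dist}(m,l)}\gamma\Big).$$
Then $\frac43\le b_m\le1/c_m$ and $|b_{m+1}-b_m|\le1/\gamma$. Since $c_n\ge1/n$, we have $b_m\le2n\le8N$. Hence $b_m\le8\Lambda$ under either hypothesis on $\Lambda$.

A nonempty set $\{m:b_m\le t\}$ is a union of arcs whose centers form the arc $\{l:1/c_l\le t\}$, so it is an arc. Therefore the cyclic total variation of $\log b_m$ is at most $2\log(8\Lambda)$.

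If $b_m<1/c_m$, then a neighbor $m'$ of $m$ satisfies $b_{m'}\le b_m-1/\gamma$. This implies $1/b_m\le\gamma(\log b_m-\log b_{m'})$. Different indices $m$ give different edges of the cycle, so
$$0\le\sum_m\Big(\frac1{b_m}-c_m\Big)\le B-1,\qquad 0\le\sum_m\frac1{b_m}-(n-N)\le B.$$
Put $d_m=\tau/b_m$, where $\tau$ is determined by $\sum_md_m=n-N$. Then $\frac12\le\tau\le1$, and the first and third assertions follow. Finally, $|d_{m+1}-d_m|\le2d_md_{m+1}/\gamma$, and adjacent values of $d_m$ differ by a factor of at most $2$. This gives the second assertion. (Q.E.D.)

**(Proof of Theorem 4)**

Placing two measurements at one point adds their weights in Eq.(2). Merge measurements in this way as long as two weights are at most $\frac14$. If one such weight remains, discard it, which cannot decrease $\mathrm{tr}(S^{-1})$.

Relabel the resulting weights as $u_1\ge\dots\ge u_n>\frac14$. The first $k$ are unchanged. Put $a_m=\min\{u_m,1\}$ and $c_m=1-a_m$. Then $N-\frac14\le\sum_ma_m\le N$ and $N\le n\le N+3r$.

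Our first design places the first $N$ measurements at the integers, where the kernels are orthonormal. It gives
$$E\le\sum_{k<m\le N}\Big(\frac1{u_m}-1\Big)\le4\sum_mc_m\le4(n-N)+1\le13r. \tag{8}$$

Let $\gamma=8C_0$. Take $\Lambda=N$ for the first assertion and $\Lambda=1/(1-\theta)$ for the second. In the second case all merged weights are at most $\max\{\theta,\frac12\}$, so $c_1\ge1/(2\Lambda)$. It remains to prove $E\le CB$. If $n-N\le B$, this follows from Eq.(8).

Otherwise, take $d_m$ from Lemma 6 and the points $x_m=x(m)$ from Lemma 5. Then $S_0\ge\frac12I$ and $\|S_0-I\|_1\le CB$. The operator $S_1=\sum_ma_mP_{x_m}$ therefore satisfies
$$S_1\ge\tfrac14S_0\ge\tfrac18I,\qquad \|S_1-I\|_1\le\|S_0-I\|_1+2B\le CB.$$
The learning operator $\boldsymbol y\mapsto S_1^{-1}\sum_ma_my_mv_{x_m}$ reproduces every $f\in H$. For noise variances $1/u_m$, its error is $\mathrm{tr}(S_1^{-2}V)$, where
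$$V=\sum_m\frac{a_m^2}{u_m}P_{x_m},\qquad 0\le V\le S_1,\qquad \mathrm{tr}(V)\le r+\sum_{m\le k}\frac1{u_m}.$$
The optimal error $\mathrm{tr}(S^{-1})$ is no larger. Writing $s_i\ge\frac18$ for the eigenvalues of $S_1$, we conclude that
$$E\le\mathrm{tr}\big((S_1^{-2}-I)V\big)\le\mathrm{tr}\big((S_1^{-2}-I)_+S_1\big)=\sum_{s_i<1}\frac{1-s_i^2}{s_i}\le9\|S_1-I\|_1\le CB.$$
(Q.E.D.)

## 5 A lower bound for all sample points

### 5.1 The logarithmic lower bound

**Definition 7** *A family of weights is* $\alpha$-admissible *if every weight is at least $\alpha$ and no subfamily has its sum in $(1-\alpha,1+\alpha)$.*

For example, any family of weights in $[\frac12+\alpha,1-\alpha]$ is $\alpha$-admissible.

**Theorem 8 (Lower bound)** *For every $\alpha\in(0,\frac12)$ there are $c_\alpha>0$ and $N_\alpha$ with the following property. Assume that $N\ge N_\alpha$ and*

*(i) $\alpha N\le r\le(1-\alpha)N$,*

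*(ii) $u_k\ge1+\alpha$,*

*(iii) the family $(u_m)_{m>k}$ is $\alpha$-admissible.*

*Then $E\ge c_\alpha\log N$.*

By Lemma 3, it suffices to show that $T$ cannot be too close to a projection. We first prove a local sampling inequality, using Beurling's method of weak limits [1]. For a measure $\mu$ on $\mathbb T$, write $T_\mu=\int P_x\,d\mu(x)$, so that $\langle T_\mu f,f\rangle=\int|f|^2d\mu$.

**Lemma 9 (Local sampling inequality)** *Given $\alpha,\varepsilon,L>0$, there are $\eta,C_1>0$ such that the following holds for all large $N$. Let $\mu=\sum_mu_m\delta_{x_m}$ have $\alpha$-admissible weights and mass at most $30$ on every unit interval. Let $\Omega$ be the union of the intervals $[x_m-L,x_m+L]$ over those $m$ for which $\|(T_\mu-I)v_{x_m}\|\le\eta$. Then*
$$\int_\Omega|f|^2dx\le C_1\langle T_\mu f,f\rangle+\varepsilon\|f\|^2\quad:f\in H. \tag{9}$$

**Proof.** Extend $f$ and $\mu$ periodically, and put $\omega(x)=1/(1+x^2)$. We claim that, for every $\varepsilon'>0$, there are $\eta$ and $C'$ such that, for large $N$, each of the indicated points satisfies
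$$\int_{x_m-L}^{x_m+L}|f|^2dx\le C'\int_{\mathbb R}|f|^2\omega(x-x_m)\,d\mu+\varepsilon'\int_{\mathbb R}|f|^2\omega(x-x_m)\,dx. \tag{10}$$
A unit interval contains at most $30/\alpha$ points. Hence the sum of $\omega(x-x_m)$ over all points and their periodic copies is at most $C/\alpha$. Summing Eq.(10) with $\varepsilon'=\varepsilon\alpha/C$ then gives Eq.(9).

Suppose that the claim fails. After translation and normalization, there are $N_j\to\infty$, measures $\mu_j$ having a sample point at $0$, and polynomials $f_j$ such that
$$\|(T_{\mu_j}-I)v_0\|\to0,\qquad\int|f_j|^2\omega\,dx=1,$$
$$\int_{-L}^L|f_j|^2dx\ge\varepsilon',\qquad\int|f_j|^2\omega\,d\mu_j\to0 .$$

Pass to a subsequence along which $\mu_j$ converges vaguely to a measure $\mu$ on $\mathbb R$. Then $\mu(\{0\})\ge\alpha$. If $\pm t$ are not atoms of $\mu$, then $\mu([-t,t])$ is a limit of sums of subfamilies, so it lies outside $(1-\alpha,1+\alpha)$. Letting $t\to0$ gives $\mu(\{0\})\ne1$.

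Put $s(x)=\sin(\pi x)/(\pi x)$. For fixed real $y$, we have $\langle(T_{\mu_j}-I)v_0,v_y\rangle\to0$. The kernels $D$ converge locally uniformly to $s$. By Eq.(1), $|D(x)D(x-y)|$ is bounded on $|x|\le N_j/2$ by a multiple of $\omega(x)$ independent of $j$. Hence
$$\int s(x)s(x-y)\,d\mu(x)=s(y).$$
By (A2) and (A4), this extends to the Paley–Wiener space $PW$:
$$h(0)=\int h\,s\,d\mu\quad:h\in PW. \tag{11}$$

The functions $f_j(z)e^{i\pi z}/(z+i)$ have norm $1$ in the Hardy space of the upper half-plane, so the numbers $f_j(i)$ are bounded. Consequently $(f_j(z)-f_j(i))/(z-i)$ is bounded in $PW$. Along a subsequence, $f_j$ therefore converges locally uniformly to
$$f(z)=c+(z-i)g(z),\qquad c\in\mathbb C,\quad g\in PW.$$
This limit is not identically zero, and it vanishes on the support of $\mu$.

Let $l\ge1$ be the order of the zero of $f$ at $0$. Then $h=f/z^l$ belongs to $PW$ and $h(0)\ne0$, while $h$ vanishes at every other point of the support. Eq.(11) gives $h(0)=\mu(\{0\})h(0)$, a contradiction. (Q.E.D.)

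The next lemma supplies one test function at each of logarithmically many scales. Logarithmic effects of this kind are classical for time and frequency limiting [9], and were obtained for Toeplitz matrices with general indicator symbols in [4]. Here we need estimates that are uniform in the symbol.

**Lemma 10 (Test functions)** *Let $\psi:\mathbb T\to[0,1]$ be measurable with mean value $q$, and put $\nu=\lfloor\log_{16}N\rfloor$. There are unit vectors $\chi_1,\dots,\chi_\nu\in L^2(\mathbb T)$ whose projections $g_j$ onto $H$ and densities $p_j=|\chi_j|^2$ satisfy the following.*

*(i) $\int\psi p_j\,dx=q$, and $|\langle\psi\chi_j,f\rangle|^2\le\frac12(q+q^2)\|f\|^2$ for $f\in H$.*

*(ii) $\sum_j\langle Rg_j,g_j\rangle\le6\,\mathrm{tr}(R)$ for every operator $R\ge0$ on $H$.*

*(iii) Pointwise, $|\chi_j-g_j|\le e^{-\sqrt N}|\chi_j|$, $\ p_j\le2/\sqrt N$, and $p_j*D^2\ge(1-CN^{-1/4})\,p_j$.*

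**Proof.** For $|z|<1$, put
$$\chi_z(x)=\sqrt{\frac{1-|z|^2}N}\ \frac{e^{-2\pi iN_1x/N}}{1-\bar ze^{2\pi ix/N}} .$$
On the circle $|z|=1-4^{-j}$, the continuous function $\int\psi|\chi_z|^2dx$ has mean value $q$. Choose a point $z_j$ of this circle at which it equals $q$, and put $\chi_j=\chi_{z_j}$.

Let $b$ be the Blaschke factor with zero $z_j$, evaluated at $e^{2\pi ix/N}$. By (A5), the functions $\chi_jb^l$ with $l\in\mathbb Z$ form an orthonormal basis of $L^2(\mathbb T)$, and the closed span of those with $l\ge0$ contains $H$. The coefficients $t_l=\int\psi p_jb^{-l}dx$ of $\psi\chi_j$ satisfy
$$t_0=q,\qquad t_{-l}=\overline{t_l},\qquad \sum_l|t_l|^2=\int\psi^2p_j\,dx\le q.$$
Hence $\sum_{l\ge0}|t_l|^2\le\frac12(q+q^2)$, which proves (i).

Next,
$$|\langle\chi_i,\chi_j\rangle|=\frac{\sqrt{(1-|z_i|^2)(1-|z_j|^2)}}{|1-\bar z_iz_j|}\le2\cdot2^{-|i-j|}.$$
The Gram matrix thus has norm at most $6$. Therefore $\sum_jg_j\otimes\overline{g_j}\le6I$, which proves (ii).

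Finally, $g_j=(1-\bar z_j^Ne^{2\pi ix})\chi_j$ and $1-|z_j|\ge N^{-1/2}$. These give the first two bounds in (iii), and also $|(\log p_j)'|\le4\pi/\sqrt N$. By Eq.(1), $D^2$ has mass at least $1-\frac12N^{-1/4}$ on $|x|\le N^{1/4}$. The third bound follows. (Q.E.D.)

**(Proof of Theorem 8)**

Suppose that the theorem fails. By Lemma 3 and assumption (ii), there is a sequence of designs with $N\to\infty$ for which $\mu=\sum_{m>k}u_m\delta_{x_m}$ and $T=T_\mu$ satisfy
$$\mathrm{tr}\,\varphi(T)=o(\log N). \tag{12}$$
Put $F(x)=\langle Tv_x,v_x\rangle=(D^2*\mu)(x)$. For each fixed $\varepsilon>0$, the function $(t-1-\varepsilon)_+$ is bounded by a multiple of $\varphi(t)$. Hence
$$\int_{\mathbb T}(F-1-\varepsilon)_+dx\le\mathrm{tr}\big((T-(1+\varepsilon)I)_+\big)=o(\log N). \tag{13}$$

*Step 1: removing clusters.* Divide $\mathbb T$ into half-open intervals of length $\frac12$. On such an interval of mass $a>10$ we have $F\ge4a/\pi^2$, and so $F-2\ge a/5$. By Eq.(13) with $\varepsilon=1$, these intervals have total mass $o(\log N)$.

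Delete their points, and keep the names $\mu,T,F$ for what remains. By (A1), Eq.(12) still holds, and therefore so does Eq.(13). The new measure has total mass $r-o(\log N)$ and satisfies the hypotheses of Lemma 9. By (A2), $\|T\|\le C$.

Let $\Pi$ be the spectral projection of $T$ for $(\frac12,\infty)$, and put
$$R=(I-\Pi)T+(T-\Pi)^2\ge0.$$
Comparison with $\varphi$ on the interval $[0,C]$ gives
$$\mathrm{tr}(R)=o(\log N),\qquad\int\|(T-I)v_x\|^2d\mu(x)=\mathrm{tr}\big(T(T-I)^2\big)=o(\log N). \tag{14}$$

*Step 2: choosing the symbol.* Fix $\varepsilon=\alpha^4/400$. By Eq.(1) and the bound on the local mass, there is $L=L(\varepsilon)$ such that the points at distance more than $L$ from $x$ contribute at most $\varepsilon$ to $F(x)$. Take $\eta$, $C_1$ and $\Omega$ from Lemma 9, and put
$$\psi=1_\Omega\min\{F,1\}.$$
Let $\mu'$ be the part of $\mu$ on which $\|(T-I)v_x\|>\eta$. Its mass is $o(\log N)$ by Eq.(14). Considering $x\in\Omega$ and $x\notin\Omega$ separately, we obtain
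$$\psi\le F\le\psi+\varepsilon+\rho,\qquad\rho=(F-1-\varepsilon)_++D^2*\mu', \tag{15}$$
where $\int\rho\,dx=o(\log N)$. By assumption (i), the mean value $q$ of $\psi$ lies in $[\alpha/2,1-\alpha]$ for large $N$.

*Step 3: choosing a scale.* Apply Lemma 10 to $\psi$. By its part (ii) and Eq.(14), some index $j$ satisfies $\langle Rg_j,g_j\rangle=o(1)$. Write $\chi,g,p$ for $\chi_j,g_j,p_j$. Part (iii) and Eq.(15) give
$$\langle Tg,g\rangle\le(1+o(1))\int p\,d\mu\le(1+o(1))\int pF\,dx\le q+\varepsilon+o(1).$$
Since $\|(T-\Pi)g\|^2\le\langle Rg,g\rangle$ and $\|g\|\le1$, it follows that
$$\|\Pi g\|^2\le q+\varepsilon+o(1). \tag{16}$$
For $g^\perp=(I-\Pi)g$ we have $\langle Tg^\perp,g^\perp\rangle\le\langle Rg,g\rangle$. Hence Eq.(9) gives
$$\int_\Omega|g^\perp|^2dx\le\varepsilon+o(1). \tag{17}$$

The function $\psi$ vanishes outside $\Omega$. Part (i) of Lemma 10 and Eqs.(16) and (17) therefore yield
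$$\begin{aligned}q=\langle\psi\chi,\chi\rangle&\le|\langle\psi\chi,\Pi g\rangle|+|\langle\psi\chi,g^\perp\rangle|+o(1)\\&\le\sqrt{\tfrac12(q+q^2)(q+\varepsilon)}+\sqrt\varepsilon+o(1)\\&\le q\sqrt{\tfrac12(1+q)}+2\sqrt\varepsilon+o(1).\end{aligned}$$
But $2\sqrt\varepsilon=\alpha^2/10$, whereas
$$q-q\sqrt{\tfrac12(1+q)}\ge\frac{q(1-q)}4\ge\frac{\alpha^2}8 .$$
This is a contradiction. (Q.E.D.)

### 5.2 Mechanism of the loss

The proof has the following interpretation. To attain the frame bound, the less precise measurements must spend all their precision evenly on the $r$ directions that the precise ones leave. In other words, $T$ must be a projection.

On the integer grid this is possible if the weights can be collected into groups of sum one. Admissibility excludes such groups. Lemma 9 then shows that these measurements detect a function on whole arcs, and not only at the sample points. A polynomial cannot be split into one polynomial living on these arcs and another living off them. Lemma 10 detects this failure once at each scale, which produces the logarithm.

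## 6 Consequences

### 6.1 Two noise levels

**Corollary 11** *Fix $0<\sigma<\sigma'$. Let $k<N$ measurements have variance $\sigma^2$, and let the other $M-k$ have variance $\sigma'^2$, where $M\ge N$. Put $\beta=(M-k)/(N-k)$.*

*(i) If $\beta$ is an integer and $\beta<\sigma'^2/\sigma^2$, then $J_{\min}=J_*$.*

*(ii) Let $N\to\infty$ in such a way that $k/N$ has a limit in $(0,1)$ and $\beta$ tends to a non-integer smaller than $\sigma'^2/\sigma^2$. Then*
$$E=\Theta(\log N),\qquad\frac{J_{\min}}{J_*}=1+\Theta\Big(\frac{\log N}N\Big).$$

**Proof.** When $\beta<\sigma'^2/\sigma^2$, the number $k$ agrees with that of Definition 1, and $\lambda=\beta/\sigma'^2$. The two weights are $\sigma'^2/(\beta\sigma^2)>1$ and $1/\beta$.

For (i), place the precise measurements at $k$ distinct integers of $\mathbb T$. Place $\beta$ of the others at each remaining integer. Then $S$ has the eigenvalues $u_1,\dots,u_k,1,\dots,1$.

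In (ii), the multiples of $1/\beta$ stay away from $1$. Theorem 8 therefore applies with some fixed $\alpha$. Theorem 4 and Eq.(3) complete the proof. (Q.E.D.)

For instance, take $N_1$ measurements of variance $1$ and $\lfloor3(N_1+1)/2\rfloor$ measurements of variance $2$. Then $\beta\to\frac32$. Together with Theorem 4, this example settles the order of the worst case.

**Corollary 12** *As $N\to\infty$, the supremum of $E$ over all $M\ge N$ and all positive definite diagonal $Q$ is $\Theta(\log N)$.*

### 6.2 Several variables and correlated noise

Theorem 4 holds with the same constant for tensor products of trigonometric polynomial spaces. Let the factors have dimensions $n_1,n_2,\dots$. Restriction to the curve $(x,n_1x,n_1n_2x,\dots)$ is an isometry onto the one-variable space of dimension $\prod_in_i$, so the points may be chosen on this curve. We do not claim Theorem 8 for several variables.

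The assumption that $Q$ is diagonal cannot simply be dropped. Return to the mean square norm, and let $M>N$ and $Q=I+t\,\boldsymbol1\boldsymbol1^*$, where $\boldsymbol1=(1,\dots,1)^\top$. Every design maps the constant function to $\boldsymbol1$, so
$$J_0\ge\langle Q^{-1}\boldsymbol1,\boldsymbol1\rangle^{-1}>t.$$
The space spanned by $e^{ix},\dots,e^{iNx}$ has the same dimension and the same kernel diagonal. At equispaced points its error is $N/M$ for every $t$. The ratio of the two errors is therefore unbounded.

## 7 Conclusion

For uncorrelated noise of arbitrary levels, suitable sample points bring the trigonometric polynomial model within an excess $O(\log N)$ of the frame bound. The excess is bounded if every precision is at most a fixed fraction $\theta<1$ of the level. Under the assumptions of Theorem 8, every design has an excess of order at least $\log N$, so the worst-case order is determined.

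The constant $c_\alpha$ comes from a compactness argument and is not explicit. We have not decided whether the excess remains bounded throughout the case $k=0$.

## Appendix: Standard facts

**(A1)** If $0\le T_1\le T_2$, each ordered eigenvalue of $T_1$ is at most the corresponding eigenvalue of $T_2$. Since $|\varphi'|\le2$, it follows that
$$|\mathrm{tr}\,\varphi(T_2)-\mathrm{tr}\,\varphi(T_1)|\le2\,\mathrm{tr}(T_2-T_1).$$

**(A2)** On an interval $I$ with length in $[\frac14,1]$,
$$\sup_I|f|^2\le C\int_I(|f|^2+|f'|^2)\,dx.$$
Functions in $H$ or $PW$ satisfy $\|f'\|\le\pi\|f\|$. Hence $\int|f|^2d\mu\le Ca\|f\|^2$ whenever $\mu$ has mass at most $a$ on every unit interval.

**(A3)** Let $F$ be a trigonometric polynomial with nonnegative frequencies. The Hardy–Littlewood maximal theorem [5] gives, with integrals over a period,
$$\int\sup_{y\ge0}|F(x+iy)|^2dx\le C\int|F|^2dx.$$

**(A4)** The space $PW$ consists of the entire functions of exponential type at most $\pi$ that are square integrable on $\mathbb R$ [14]. Its reproducing kernels at real points are the translates of $\sin(\pi x)/(\pi x)$, and their span is dense. A bounded sequence in $PW$ has a subsequence converging locally uniformly to an element of $PW$.

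**(A5)** For $|z|<1$, the functions
$$\frac{\sqrt{1-|z|^2}}{1-\bar z\zeta}\Big(\frac{\zeta-z}{1-\bar z\zeta}\Big)^l\quad:l\in\mathbb Z$$
form an orthonormal basis of $L^2$ of the unit circle with normalized arc length. Those with $l\ge0$ form a basis of the Hardy space. This is the Fourier basis after a Möbius change of variable.
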